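# The memory cost of optimal reorientation in stochastic navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigator that perceives only part of its angular error must decide when to pay for a reorientation. Mori and Mahadevan computed its speed when reorientations are triggered by a fixed threshold on the perceived angle. We ask how far this speed can be improved with a finite memory. For fixed noise levels, with nonzero perceived and hidden noise and a positive optimal speed, we prove that the best agent with $m$ internal states falls short of the optimum by an amount of exact order $1/m$. The lower bound allows randomization and arbitrarily fast switching, and a deterministic counter attains the same order. Among memoryless strategies that treat left and right alike, we find a sharp transition. The fixed threshold is optimal at every reorientation cost if the perceived noise is at least as strong as the hidden noise. Otherwise, at all sufficiently small costs, a randomized strategy is strictly faster than every fixed threshold.

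## 1. Introduction

An animal that holds a bearing has to decide when to stop and check it. Ball-rolling dung beetles, for example, interrupt their runs to climb onto the ball and recover their direction [1]. If part of the angular error goes unnoticed, the right decision depends on how long ago the last check was made. Keeping track of that time takes memory.

Peleg and Mahadevan modelled this behaviour as a correlated random walk with costly resets [2]. Mori and Mahadevan [3] found the optimal strategy for an agent that knows its heading, using the control framework of [4]. For imperfect perception, they optimized over fixed thresholds on the perceived angle, a rule that uses no memory. In the analogous problem of price setting with costly information, the optimal rule also uses the elapsed time [5], which presupposes a perfect clock.

Less is known between these extremes. Finite-state controllers have been optimized numerically for olfactory search [6], and recent limits on navigation speed constrain the information that an agent acquires [7,8]. The closest lower bounds in terms of memory are of two kinds. Aldous and Shepp proved that the absorption time of a continuous-time Markov chain with $m$ transient states has relative variance at least $1/m$ [9], but their chain receives no input. Kutay, Eryilmaz and Shroff bounded the loss of finite-state controllers in finite, discrete-time problems, using situations in which every wrong action costs a fixed amount [10]. Neither result covers an agent that reads a Brownian angle continuously. The quadratic variation of that signal is itself a perfect clock, so a few rapidly switching states might conceivably keep excellent time.

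Here we show that they cannot. In the imperfect-perception models of [3], for fixed parameters with a positive optimal speed, the speed lost by having only $m$ states is of exact order $1/m$. The proof extends the Aldous–Shepp inequality, up to a constant, to automata driven by a Brownian signal. We then show that the threshold of [3] is the best mirror-symmetric memoryless strategy at all reorientation costs if and only if the perceived noise is at least as strong as the hidden noise.

## 2. Mathematical model

We use the partial-observability model of [3]. An agent moves in the plane at speed $v_0$ with heading $\theta_1+\theta_2$. The two angles are independent Brownian motions with diffusion constants $D_1,D_2>0$, and only $\theta_1$ is perceived. A reorientation sets both to zero and costs a displacement $x_c>0$. We measure speed in units of $v_0$ and time in units of $1/(2D_1)$. During a run, $\theta_1$ is then a standard Brownian motion $B_t$.

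| Symbol | Description |
|---|---|
| $z=D_1x_c/v_0$ | Scaled reorientation cost |
| $\ell=D_1/D_2$ | Observability ratio |
| $\kappa=1/\ell,\ \ q=\kappa/2,\ \ \mu=\sqrt\kappa$ | Measures of the hidden noise |
| $v_{\rm th},\ v_m,\ v_\infty$ | Best speeds with a threshold, with $m$ states, and with no restriction |

A *strategy* is the duration $\tau>0$ of a run. It is an integrable stopping time of a filtration $(\mathcal F_t)$ that satisfies the usual conditions, is independent of $\theta_2$, and in which $B$ is a Brownian motion. Thus randomization is allowed. Averaging over the hidden angle, independent repetitions of the run give the net speed

$$
v(\tau)=\frac{\mathbb E\int_0^\tau e^{-qt}\cos B_t\,dt-2z}{\mathbb E\tau}. \tag{2.1}
$$

We set $v_\infty=\sup_\tau v(\tau)$.

A strategy has *$m$ states* if there is an adapted process $S_t\in\{1,\dots,m\}$ with the following property. On $\{\tau>t\}$, the conditional law of the remaining run $(B_{t+s})_{0\le s<\tau-t}$ given $\mathcal F_t$ is a measurable function of $(B_t,S_t)$, the same for every $t$. This includes automata whose transitions and reorientations are triggered by the current reading, or occur at rates that depend on it. The reading has unlimited precision and does not count as memory. We write $v_m$ for the supremum of (2.1) over these strategies. A strategy is *memoryless* if $m=1$, and *symmetric* if the law of the run is invariant under $B\to-B$.

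For a motion started at $x$ and an integrable stopping time $\sigma$, Itô's formula gives

$$
\mathbb E_x\int_0^\sigma e^{-qt}\cos B_t\,dt=\frac{2}{1+\kappa}\Big(\cos x-\mathbb E_x[e^{-q\sigma}\cos B_\sigma]\Big). \tag{2.2}
$$

Reorienting when $|B_t|=a$ is symmetric and memoryless, and (2.2) recovers the speed found in [3]:

$$
v_{\rm th}=\sup_{a>0}\frac{2}{a^2}\left[\frac{1-\phi(a)}{1+\kappa}-z\right],\qquad \phi(a)=\frac{\cos a}{\cosh\mu a}. \tag{2.3}
$$

Hence $0\le v_{\rm th}\le v_1\le v_2\le\dots\le v_\infty\le1$.

The measurement-error model of [3] is also covered. There the agent reads $\theta+\theta_n$, where the heading $\theta$ and the error $\theta_n$ have diffusion constants $D$ and $D_n$. Put $\alpha=D/(D+D_n)$. Then $\theta_1=\alpha(\theta+\theta_n)$ and $\theta_2=\theta-\theta_1$ are jointly Gaussian and uncorrelated, hence independent, with $D_1=\alpha D$ and $\ell=D/D_n$.

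## 3. Analysis of the model and results

### (a) Optimal control framework

In subsections (a) and (b) we assume $\lambda:=v_\infty>0$. This holds whenever (2.3) is positive. Unless called universal, the positive constants $c,C$ depend only on $z$ and $\ell$.

Put $f(x,t)=e^{-qt}\cos x-\lambda$, and define the loss per run

$$
R(\tau)=2z-\mathbb E\int_0^\tau f(B_t,t)\,dt=\big(\lambda-v(\tau)\big)\,\mathbb E\tau\ \ge0. \tag{3.1}
$$

Since the numerator of (2.1) is at most $1/q$,

$$
v(\tau)\ge\lambda/2\quad\Longrightarrow\quad \mathbb E\tau\le 2/(q\lambda). \tag{3.2}
$$

The value of continuing a run is

$$
V(x,w)=\sup_\sigma\mathbb E_x\int_0^\sigma\big(we^{-qs}\cos B_s-\lambda\big)ds,\qquad U(x,t)=V(x,e^{-qt}),
$$

where $\sigma\ge0$ ranges over integrable Brownian stopping times and $t\in\mathbb R$. As a supremum of affine functions, $V$ is convex and $1/q$-Lipschitz in $w$. It is even in $x$. Because $f\le0$ after the time $t_*=q^{-1}\log(1/\lambda)$, the problem has a finite horizon, and $U=0$ for $t\ge t_*$.

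We use the following standard facts about finite-horizon optimal stopping [11]. The function $U\ge0$ is continuous. From any starting point, $U(B_t,t)+\int^t f(B_s,s)\,ds$ is a supermartingale, and it is a martingale until $(B_t,t)$ leaves $\Omega=\{U>0\}$. In $\Omega$, the function $U$ is smooth and

$$
\mathcal LU=-f,\qquad \mathcal L=\partial_t+\tfrac12\partial_x^2. \tag{3.3}
$$

By the Markov property, the martingale statements hold in every filtration allowed above.

**Lemma 1.**

1. $U(0,0)=2z$, and $U(\pm\pi,t)=0$ for all $t$.
2. If $U(x_0,t_0)=0$ and $t,t_0\ge-1$, then $U(x,t)\le C(|x-x_0|^2+|t-t_0|)$.
3. $|U_{tt}|$ is integrable over $\Omega\cap\{|x|\le\pi,\ t\ge-1\}$.
4. $V_{ww}(0,1)>0$.

*Proof.* (1) Since $R\ge0$, we have $U(0,0)\le2z$. If $v(\tau)\to\lambda$, then $R(\tau)\to0$ by (3.2), which gives equality. In particular $t_*>0$. At $x=\pm\pi$ the right side of (2.2) is nonpositive, so $U=0$ there.

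(2) Start at $(x_0,t_0)$ and stop on leaving $(x_0-y,x_0+y)$, which takes mean time $y^2$. For $t\ge-1$, the function $f$ is bounded and $U$ is Lipschitz in time. The supermartingale property therefore gives
$$U(x_0+y,t_0)+U(x_0-y,t_0)\le Cy^2.$$
Both terms are nonnegative. The Lipschitz bound in time completes the estimate.

(3) For fixed $x$, the slope $V_w$ is nondecreasing and $|V_w|\le1/q$. The integral of $V_{ww}\ge0$ in $w$ over the section of $\Omega$ is thus at most $2/q$. Now use $U_{tt}=q^2(wV_w+w^2V_{ww})$ and $\lambda\le w\le e^q$.

(4) The function $W=w^2V_{ww}=(U_{tt}+qU_t)/q^2$ is nonnegative, and $\mathcal LW=0$ in $\Omega$. The segment $\{0\}\times[0,t_*)$ lies in $\Omega$, since $f>0$ on it. If $W(0,0)=0$, the strong maximum principle forces $W=0$ on this segment. Then $V(0,\cdot)$ is affine on $[\lambda,1]$. But
$$0\le U(0,t)\le\int_t^{t_*}(e^{-qs}-\lambda)\,ds=O\big((t_*-t)^2\big),$$
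so this affine function is zero. This contradicts (1). ∎

We fix a box $Q=[-d,d]\times[0,d]$, with $0<d\le1$, such that $U>0$ and $V_{ww}(x,e^{-qt})>0$ on a neighbourhood of $Q$.

### (b) Navigation with finite memory

**Theorem 1.** *Let $0<\ell<\infty$ and $z>0$ be such that $v_\infty>0$. There are constants $c,C>0$, depending on $z$ and $\ell$, such that for every $m\ge1$*

$$
\frac cm\le v_\infty-v_m\le\frac Cm .
$$

*For large $m$, a deterministic symmetric strategy achieves the upper bound.*

For the lower bound, we first show that $m$ states cannot track the elapsed time accurately. We then show that every fast agent implicitly tracks it.

#### (i) Keeping time with $m$ states

In the next lemma, $u_i(x)$ is the time displayed by an agent in state $i$ that reads $x$, and $Z_t$ is the error of the display. Square brackets denote quadratic variation.

**Lemma 2.** *Let $\sigma\le1$ be a stopping time. Let $Z=Z_0+N+A$ be adapted and càdlàg, where $N$ is a square-integrable martingale and $A$ has finite variation. Suppose that, for some $\rho>0$,*
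$$\mathbb E[Z]_\sigma\le\rho^2,\qquad \mathbb E\int_0^\sigma|dA|\le\rho.$$
*Suppose also that there are Borel functions $u_1,\dots,u_m$ such that, for every $t$,*
$$t+Z_t\in\{u_1(B_t),\dots,u_m(B_t)\}\quad\text{almost surely on }\{t<\sigma\}.$$
*Then $m\rho^2\ge c\,(\mathbb E\sigma)^4$, with a universal $c>0$.*

*Proof.* We bound an occupation time by applying Itô's formula to a potential, as in Krylov's estimates [12]. All constants in this proof are universal.

Let $0<\delta\le1$. Define $\chi(x,\cdot)$ by convolving the indicator of $\bigcup_i[u_i(x)-\delta,u_i(x)+\delta]$ with a standard mollifier supported in $[-\delta,\delta]$. Then

$$
0\le\chi\le1,\qquad \chi(x,u_i(x))=1,\qquad \int\chi(x,u)\,du\le2m\delta,\qquad |\partial_u^j\chi|\le C_j\delta^{-j}.
$$

With $k_s(x)=(2\pi s)^{-1/2}e^{-s-x^2/(2s)}$, put
$$\psi(x,u)=\int_0^\infty\!\!\int k_s(x-y)\,\chi(y,u+s)\,dy\,ds.$$
This solves $\psi_u+\frac12\psi_{xx}=\psi-\chi$ in distributions. We claim that

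$$
0\le\psi\le C\sqrt{m\delta},\qquad |\psi_u|+|\psi_{xu}|\le C\delta^{-1/2},\qquad|\psi_{uu}|\le C\delta^{-1}. \tag{3.4}
$$

Cauchy–Schwarz in $s$ gives
$$\psi\le\sqrt{2m\delta}\int\Big(\int_0^\infty k_s(y)^2ds\Big)^{1/2}dy.$$
The inner integral grows logarithmically as $y\to0$ and decays exponentially at infinity. This proves the first bound.

For the derivatives, use $\|\partial_s^j\partial_x^ik_s\|_{L^1}\le Cs^{-j-i/2}e^{-s/2}$ and split the integral at $s=\delta$. The part $s<\delta$ contributes at most $C\delta^{1-j-i/2}$ to $|\partial_x^i\partial_u^j\psi|$, for $i\le1$. In the part $s>\delta$, integrate by parts $j$ times in $s$. The boundary terms obey the same bound, and the remaining integral is at most $C\int_\delta^\infty s^{-j-i/2}e^{-s/2}ds$. The cases $(i,j)=(0,1),(1,1),(0,2)$ give (3.4).

Mollifying $\chi$ and $\psi$ in $x$ preserves their equation and (3.4), and makes $\psi$ smooth with bounded derivatives. Apply Itô's formula to the mollified $\psi(B_t,t+Z_t)$ on $[0,\sigma]$. The integrals against $B$ and $N$ have mean zero. The second-order term in $Z$ and the jump terms together are at most $\frac12\|\psi_{uu}\|_\infty[Z]_\sigma$ in absolute value. The Kunita–Watanabe inequality gives $\mathbb E\int_0^\sigma|d[B,Z]|\le\rho$. Therefore

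$$
\mathbb E\int_0^\sigma\chi(B_t,t+Z_t)\,dt\le C\Big(\sqrt{m\delta}+\frac{\rho}{\sqrt\delta}+\frac{\rho^2}{\delta}\Big). \tag{3.5}
$$

For almost every $x$, the mollifications of $\chi$ converge at all rational $u$. They are uniformly Lipschitz in $u$, so they converge at all $u$. Since $B_t$ has a density for $t>0$, (3.5) holds for the original $\chi$, for which the left side equals $\mathbb E\sigma$.

If $m\rho^2>1$, there is nothing to prove. Otherwise, the choice $\delta=\rho/\sqrt m$ gives $\mathbb E\sigma\le C(m\rho^2)^{1/4}$. ∎

**Corollary.** *Every $m$-state strategy satisfies $\operatorname{Var}\tau\ge c\,(\mathbb E\tau)^2/m$, with a universal $c>0$.*

*Proof.* By Brownian scaling, assume $\mathbb E\tau=1$. As in [9], consider the martingale $Z_t=1-\mathbb E[\tau\mid\mathcal F_t]$. On $\{t<\tau\}$, the quantity $t+Z_t$ is a fixed function of $(B_t,S_t)$. Apply Lemma 2 with $\sigma=\tau\wedge1$ and any $\rho^2>\operatorname{Var}\tau$, noting that $\mathbb E\sigma=1-\frac12\mathbb E|\tau-1|\ge1-\rho/2$. ∎

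#### (ii) Lower bound on the loss of speed

Let $\tau$ have $m$ states and write $R=R(\tau)$. By (3.1) and (3.2), it suffices to prove $R\ge c/m$.

Let $\sigma_Q$ be the exit time of $(B_t,t)$ from $Q$, and put $\sigma=\tau\wedge\sigma_Q$. For $t\le\sigma$, define

$$
P_t=\mathbb E\Big[\int_t^\tau e^{-qs}\cos B_s\,ds\,\Big|\,\mathcal F_t\Big],\qquad
\Phi(x,t)=V_w(x,e^{-qt}),\qquad M_t=P_t-e^{-qt}\Phi(B_t,t).
$$

We take càdlàg versions, stopped at $\sigma$. Since $e^{-qt}\Phi=-U_t/q$, equation (3.3) gives $\mathcal L(e^{-qt}\Phi)=-e^{-qt}\cos x$. The two terms of $M$ therefore have the same drift. So $M$ is a martingale, and $|M|\le2/q$.

*A small loss makes $M$ small.* Put
$$\Gamma=U(B_\sigma,\sigma)-P_\sigma+\lambda\,\mathbb E[\tau-\sigma\mid\mathcal F_\sigma].$$
The martingale property in $Q$ and Lemma 1(1) give $\mathbb E\Gamma=R$. For every $\eta>-1$, the supermartingale property with initial weight $w=1+\eta$ gives

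$$
(1+\eta)P_\sigma-\lambda\,\mathbb E[\tau-\sigma\mid\mathcal F_\sigma]\le V\big(B_\sigma,(1+\eta)e^{-q\sigma}\big).
$$

By continuity, this holds almost surely for all $\eta$ at once. Taking $\eta=0$ shows $\Gamma\ge0$. As $U$ is smooth near $Q$, Taylor's formula gives $\eta M_\sigma\le\Gamma+C\eta^2$ for $|\eta|\le\eta_0$, with $\eta_0>0$ fixed. Enlarge $C$ so that $\eta=M_\sigma/(2C)$ always lies in this range. Then $M_\sigma^2\le4C\Gamma$, and so

$$
\mathbb EM_\sigma^2\le CR. \tag{3.6}
$$

*The state displays a time.* We have $\Phi_t<0$ near $Q$. Interpolating $\Phi_t$ to $-1$ with a smooth cutoff and integrating in $t$, extend $\Phi|_Q$ smoothly to $\mathbb R^2$ so that each $\Phi(x,\cdot)$ is a decreasing diffeomorphism of $\mathbb R$. Let $\Psi(x,\cdot)$ be its inverse, and set

$$
K(x,t,y)=\Psi\big(x,\Phi(x,t)+e^{qt}y\big)-t,\qquad Z_t=K(B_t,t,M_t).
$$

Because $\tau$ has $m$ states, there are Borel functions $F_i$ with $e^{qt}P_t=F_{S_t}(B_t)$ on $\{t<\sigma\}$. Thus
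$$t+Z_t=u_{S_t}(B_t),\qquad u_i(x)=\Psi(x,F_i(x)).$$

The function $K$ is smooth, does not depend on the strategy, and vanishes at $y=0$. On $Q\times[-2/q,2/q]$ its derivatives are bounded, and $|K_t|+|K_x|+|K_{xx}|\le C|y|$. Itô's formula gives $Z=Z_0+N+A$, with $N=\int K_x\,dB+\int K_y\,dM$ and

$$
[Z]_\sigma\le C\Big(\int_0^\sigma M_t^2\,dt+[M]_\sigma\Big),\qquad
\int_0^\sigma|dA|\le C\Big(\int_0^\sigma|M_t|\,dt+[M]_\sigma^{1/2}+[M]_\sigma\Big).
$$

Both $\mathbb EM_t^2$ and $\mathbb E[M]_\sigma$ are at most $\mathbb EM_\sigma^2\le4/q^2$. Lemma 2 therefore applies with any $\rho^2>C\,\mathbb EM_\sigma^2$. Together with (3.6), it yields

$$
mR\ge c\,(\mathbb E\sigma)^4. \tag{3.7}
$$

*The run does not end too early.* On $\{\tau<\sigma_Q\}$ we have $\Gamma=U(B_\tau,\tau)\ge\min_QU$. Hence
$$\mathbb E\sigma\ge\mathbb E\sigma_Q-\mathbb P(\tau<\sigma_Q)\ge\mathbb E\sigma_Q-R/\min_QU.$$
Either $R\ge\frac12\mathbb E\sigma_Q\min_QU$, or $\mathbb E\sigma\ge\frac12\mathbb E\sigma_Q$ and (3.7) applies. In both cases $R\ge c/m$. This proves the lower bound in Theorem 1. ∎

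#### (iii) A counting strategy

We embed a random walk in $B$, a standard device in optimal stopping [13,14]. Here it saves memory, because the agent needs to store only the number of steps. Since $v_\infty-v_m\le1$, we may assume that $m$ is large.

Let $\varepsilon^2=t_*/m$ and $\tau_0=0$. Let $\tau_{n+1}$ be the first time after $\tau_n$ at which $B$ hits $\varepsilon(n+1+2\mathbb Z)$. Then $X_n=B_{\tau_n}$ is a simple random walk with step $\varepsilon$. By symmetry and the strong Markov property, the step durations are independent of each other and of the walk. They satisfy $\mathbb E\tau_1=\varepsilon^2$ and $\mathbb Ee^{-q\tau_1}=1/\cosh\mu\varepsilon$.

Call $(x,t)$ *safe* if the box
$$Q_\varepsilon(x,t)=[x-2\varepsilon,x+2\varepsilon]\times[t-2\varepsilon^2,t+2\varepsilon^2]$$
lies in $\Omega$. The origin is safe for large $m$. The agent reorients at $\tau=\tau_{n^*}$, where $n^*$ is the first $n$ for which $(X_n,n\varepsilon^2)$ is not safe. We have $n^*\le m$. The rule uses only the current reading and the count $n\in\{0,\dots,m-1\}$, so it is a symmetric $m$-state strategy.

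Put $H(x,t)=\frac2{1+\kappa}e^{-qt}\cos x+\lambda t$ and $h=U-H$. Then $\mathcal Lh=0$ in $\Omega$. Uniformly in $n\le m$, we have $(\cosh\mu\varepsilon)^{-n}=e^{-qn\varepsilon^2}+O(\varepsilon^2)$. Conditioning on the walk in (2.2) therefore gives

$$
R(\tau)=\mathbb EU(X_{n^*},n^*\varepsilon^2)+\big[h(0,0)-\mathbb Eh(X_{n^*},n^*\varepsilon^2)\big]+O(\varepsilon^2). \tag{3.8}
$$

The box at the final point contains a zero of $U$. By Lemma 1(2), the first term is $O(\varepsilon^2)$.

To bound the bracket, consider the one-step error at a safe point,
$$e(x,t)=\tfrac12\big[h(x+\varepsilon,t+\varepsilon^2)+h(x-\varepsilon,t+\varepsilon^2)\big]-h(x,t).$$
Expand about $(x,t+\varepsilon^2)$, using $\mathcal Lh=0$ and $h_{xxxx}=4h_{tt}$. We obtain

$$
|e(x,t)|\le\varepsilon^4\sup_{[x-\varepsilon,x+\varepsilon]\times[t,t+\varepsilon^2]}|h_{tt}|\le C\varepsilon\iint_{Q_\varepsilon(x,t)}|h_{tt}|. \tag{3.9}
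$$

The second inequality is the interior $L^1$–$L^\infty$ estimate for the heat equation [15, §2.3], applied to $h_{tt}$. By telescoping, the bracket in (3.8) is at most
$$\sum_{n,x}\mathbb P(X_n=x,\ n<n^*)\,|e(x,n\varepsilon^2)|.$$

Near the fixed box $Q$, the function $h_{tt}$ is bounded. Points in $Q$ thus contribute at most $Cm\varepsilon^4=O(\varepsilon^2)$.

For the other points we use
$$\mathbb P(X_n=j\varepsilon)\le\min\{n^{-1/2},(|j|+1)^{-1}\},$$
where the second bound follows from symmetry and unimodality. Outside $Q$ this is at most $C\varepsilon$. The boxes $Q_\varepsilon$ at lattice points have bounded overlap, and those visited before $n^*$ lie in $|x|<\pi$ by Lemma 1(1). By (3.9) and Lemma 1(3), these points also contribute $O(\varepsilon^2)$.

Hence $R(\tau)\le C/m$. Since $f\le1$, we have $\mathbb E\tau\ge2z-R(\tau)\ge z$ for large $m$. Equation (3.1) gives $\lambda-v(\tau)\le C/m$, which completes the proof of Theorem 1. ∎

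A simpler counter shows the size of the gain for small $m$. Reorient at $\tau_m$, treating $\varepsilon$ as a free parameter, and put $T=m\varepsilon^2$. Equation (2.2) gives

$$
v=\frac2T\left[\frac{1-\phi(\varepsilon)^m}{1+\kappa}-z\right]
=1-\Big(\frac{1+\kappa}4+\frac{\kappa-1}{6m}\Big)T-\frac{2z}T+O(T^2).
$$

Balancing the two loss terms, we find as $z\to0$

$$
1-v=\sqrt{2z\Big(1+\kappa+\frac{2(\kappa-1)}{3m}\Big)}+O(z).
$$

For $m=1$ this is the low-noise formula of [3]. At $\ell=0.1$, four states reduce the leading loss by about 14%. This counter also has $\operatorname{Var}\tau_m/(\mathbb E\tau_m)^2=2/(3m)$, so the Corollary cannot hold with the Aldous–Shepp constant 1.

### (c) Navigation without memory

Randomization can help a memoryless controller under partial observation [16]. Whether it helps here depends on which source of noise is stronger.

**Theorem 2.** *Let $0<\ell<\infty$.*

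1. *If $\ell\ge1$, then for every $z>0$, every symmetric memoryless strategy has speed at most $v_{\rm th}$.*
2. *If $\ell<1$, then for all sufficiently small $z>0$, some symmetric memoryless strategy has speed strictly greater than $v_{\rm th}$.*

For a threshold $b>0$, define on $|y|\le b$

$$
F_b(y)=\frac2{1+\kappa}\big(\cos y-\phi(b)\cosh\mu y\big),\qquad T_b(y)=b^2-y^2,
$$

and extend both by zero. Starting from $y$, these are the means of $\int e^{-qt}\cos B_t\,dt$ and of the time, up to the exit from $(-b,b)$. We have

$$
F_b'(b^-)=-2b\,\Theta(b),\qquad F_b''(b^-)=-2\cos b,\qquad \Theta(b)=\frac{\sin b+\mu\cos b\tanh\mu b}{(1+\kappa)b}. \tag{3.10}
$$

Note that $\Theta\le1$, $\Theta(0^+)=1$ and $\Theta(\pi)<0$.

#### (i) High observability

Let $\kappa\le1$. We first show that, for $0<b<\pi$,

$$
F_b\ge\Theta(b)\,T_b,\qquad \cos b\le\Theta(b). \tag{3.11}
$$

On $[0,b]$, the difference $\Delta=F_b-\Theta(b)T_b$ satisfies $\Delta(b)=\Delta'(b)=\Delta'(0)=0$ and
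$$\Delta'''(y)=\frac2{1+\kappa}\big(\sin y-\mu^3\phi(b)\sinh\mu y\big).$$
If $b\ge\pi/2$, this is nonnegative because $\phi(b)\le0$. If $b<\pi/2$, it is nonnegative because $\phi(b)\le\phi(y)$ and
$$\mu^3\phi(y)\sinh\mu y=\mu^3\cos y\tanh\mu y\le\kappa^2y\cos y\le\sin y.$$
So $\Delta'$ is convex and vanishes at both ends. Hence $\Delta'\le0$, which gives $\Delta\ge0$. Also $\Delta''(b)=2(\Theta(b)-\cos b)\ge0$. This proves (3.11).

Now take a symmetric memoryless strategy with speed $v$. We may assume $v>0$. Then
$$J:=\mathbb E\int_0^\tau(e^{-qt}\cos B_t-v)\,dt=2z.$$
By (2.2), also ending the run when $|B|=\pi$ cannot decrease $J$. This change preserves symmetry and memorylessness. We make it and keep the number $v$, so that $J\ge2z$.

Let $g$ and $\gamma$ be the occupation densities of the run, with time weighted by $1$ and by $e^{-qt}$ respectively. Let $\nu$ be the law of $B_\tau$, and let $\tilde\nu(dy)=\mathbb E[e^{-q\tau};B_\tau\in dy]$. Itô's formula gives, in distributions,

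$$
\tfrac12g''=\nu-\delta_0,\qquad \tfrac12\gamma''-q\gamma=\tilde\nu-\delta_0. \tag{3.12}
$$

Thus $g$ and $\gamma$ are even and Lipschitz, with derivatives of bounded variation, and $0\le\gamma\le g$. Since $g$ is convex on $(0,\infty)$, we have $\{g>0\}=(-L,L)$ for some $L\le\pi$.

*The ratio $r=\gamma/g$ is nonincreasing in $|y|$.* Let $p_\eta(y)$ be the probability that the remaining run from the reading $y$ lasts at most $\eta$. This is well defined because the strategy is memoryless. For bounded continuous $\zeta$, as $\eta\to0$,

$$
\frac1\eta\int\zeta\gamma\,p_\eta\,dy=\frac1\eta\,\mathbb E\int_{(\tau-\eta)_+}^\tau e^{-qt}\zeta(B_t)\,dt\longrightarrow\int\zeta\,d\tilde\nu .
$$

Likewise $\eta^{-1}\int\zeta g\,p_\eta\,dy\to\int\zeta\,d\nu$. Replace $\zeta$ by $\zeta g$ in the first limit and by $\zeta\gamma$ in the second. This gives $g\tilde\nu=\gamma\nu$.

By (3.12), it follows that $(g\gamma'-g'\gamma)'=\kappa g\gamma\ge0$ on $(0,\infty)$. The expression $g\gamma'-g'\gamma$ vanishes beyond $L$, so it is nonpositive. Hence $r$ is nonincreasing on $[0,L)$.

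Extend $r$ continuously by a constant for $|y|\ge L$. Then $\tilde\nu=r\nu$ everywhere. At the endpoints, this follows from $g'(L^-)=-2\nu\{L\}$, $\gamma'(L^-)=-2\tilde\nu\{L\}$ and $\gamma=rg$.

*Choosing a threshold that does at least as well.* Since $J=\int g\,(r\cos y-v)\,dy>0$, we have $r(0)>v$. By continuity, there is $b\in(0,\pi)$ with
$$r(b)\,\Theta(b)=v.$$
In particular $\Theta(b)>0$. Testing (3.12) against $F_b$ and $T_b$, including their kinks at $\pm b$, gives

$$
\begin{aligned}
\int_{-b}^b\gamma\cos y\,dy&=F_b(0)-\int rF_b\,d\nu+2b\,\Theta(b)\,r(b)\,g(b),\\
\int_{-b}^b g\,dy&=b^2-\int T_b\,d\nu+2b\,g(b).
\end{aligned}
$$

Subtract $v$ times the second identity from the first. The last terms cancel, and we obtain

$$
J=F_b(0)-vb^2-\int(rF_b-vT_b)\,d\nu+\int_{b<|y|\le\pi}g\,(r\cos y-v)\,dy.
$$

For $|y|\le b$, monotonicity of $r$ and (3.11) give $rF_b\ge r(b)\Theta(b)T_b=vT_b$. For $b<|y|\le\pi$, they give $r\cos y\le r\,\Theta(b)\le v$. Therefore $2z\le J\le F_b(0)-vb^2$, that is,
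$$v\le\frac{F_b(0)-2z}{b^2}\le v_{\rm th}.$$
This proves part (1). ∎

#### (ii) Low observability

Let $\kappa>1$. By (2.3), $v:=v_{\rm th}\to1$ as $z\to0$. For small $z$ the supremum in (2.3) is therefore attained at some $a\in(0,\infty)$. This $a$ maximizes $b\mapsto F_b(0)-vb^2$, with maximum $2z$. Setting the derivative to zero gives

$$
v=\Theta(a)/\cosh\mu a. \tag{3.13}
$$

Since $\Theta\le1$, it follows that $a\to0$ as $z\to0$.

Keep the threshold $a$, and in addition reorient at rate $\eta$ whenever $B_t$ lies in $I=\{a-\delta<|y|<a\}$. This strategy is symmetric and memoryless. With $\sigma_a$ the exit time from $(-a,a)$, its value of $J$ is

$$
J(\eta)=\mathbb E\int_0^{\sigma_a}(e^{-qt}\cos B_t-v)\exp\Big(-\eta\int_0^t\mathbf 1_I(B_s)\,ds\Big)dt,\qquad J(0)=2z.
$$

Since $\mathbb E\sigma_a^2<\infty$, we may differentiate at $\eta=0$. The Markov property gives
$$J'(0)=-\int_I(\gamma F_a-vgT_a)\,dy,$$
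where $g$ and $\gamma$ are the occupation densities of the threshold rule. Writing $s=a-|y|$, these are $g=s$ and $\gamma=\sinh(\mu s)/(\mu\cosh\mu a)$. Equations (3.10) and (3.13) yield

$$
\gamma F_a-vgT_a=\frac{\Theta(a)-\cos a}{\cosh\mu a}\,s^3+O(s^4).
$$

Moreover,
$$\Theta(a)-\cos a=\frac{1-\kappa}3a^2+O(a^4),$$
which is negative for small $z$. Choosing $\delta$ small makes $J'(0)>0$. For small $\eta>0$ we then have $J(\eta)>2z$, so the speed exceeds $v_{\rm th}$. This proves part (2). ∎

## 4. Discussion

We have determined the order at which the speed of an imperfectly informed navigator improves with its memory. For fixed parameters with $0<\ell<\infty$ and a positive optimal speed, the results have three consequences.

1. **No finite memory is optimal.** In particular, the threshold speeds of [3] can be strictly improved in both of its perception models. Coming within $\epsilon$ of the optimum takes $\Theta(1/\epsilon)$ states, or $\log_2(1/\epsilon)+O(1)$ bits.
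2. **No internal timer is needed.** An agent that counts small changes in its perceived heading uses its states at the best possible order.
3. **The best symmetric memoryless response changes at $\ell=1$.** For $\ell\ge1$, a sharp threshold is optimal. For $\ell<1$ and small costs, it pays to reorient at random slightly before the threshold is reached. Variability in the perceived angle that triggers a reorientation can therefore be advantageous.

In the measurement-error model, the transition occurs at a signal-to-noise ratio of one. It could be examined with feedback-controlled active particles, where the experimenter sets both the sensory noise and the reorientation rule.

We have not identified the limit of $m(v_\infty-v_m)$, or shown that it exists. We also leave open the best memoryless strategy for $\ell<1$, and whether a left–right bias can help a memoryless agent.
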